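# Active Learning in Approximately Linear Regression Based on Redrawing Training Inputs without Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active learning method ALICE draws several batches of input points, inspects them, and buys labels for only one. We ask how many labels such redrawing can replace if importance-weighted least-squares learning is to remain robust against misspecification. The obstacle is that the chosen batch is no longer an independent sample. We show that keeping the best of $K$ batches by the ALICE criterion can multiply the squared bias by nearly $K$, and that thresholding the criterion also fails. We then give an explicit randomized acceptance rule that avoids this effect. For every square-integrable target, its expected generalization error equals the classical large-sample formula up to a relative error $O(\sqrt{\kappa/n})$, even when exponentially many batches are rejected. Here $n$ is the number of labels and $\kappa$ bounds the weighted leverage. As a consequence, with $b$ basis functions and $K$ draws, $(1+o(1))\,\kappa\log(b/\log K)$ labels are necessary and sufficient in the worst case.

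**Keywords:** Active Learning, Misspecification of Models, Importance-Weighted Least-Squares Learning, Selection Bias, Rejection Sampling.

## 1. Introduction

Importance-weighted least-squares learning (WLS) lets the user choose the training input density without losing consistency under a misspecified model. For independent inputs, its expected generalization error is asymptotically $\Gamma/n$ with an explicit constant $\Gamma$. The designs of Wiens (2000) and Kanamori and Shimodaira (2003) are derived from this formula.

Sugiyama (2006) observed that the realized inputs can be examined before any label is bought. His method, ALICE, draws one batch from each candidate density and keeps the batch whose conditional variance criterion $J$ is smallest. The bias bound supporting the method is derived for an independent sample, that is, for a batch before selection.

We study the effect of the selection itself, and isolate it by letting all candidate densities coincide. Our question is the following. *Given $K$ draws of a batch, how many labels are needed for the selected batch to deliver the error $\Gamma/n$ for every target function?*

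**Selection Bias:** Redrawing helps because a small independent sample may leave some direction of the model almost unobserved. However, a rule that rejects such samples favors the points that happen to rescue them, and the importance weights do not account for this preference. If the model error is concentrated on those points, the bias grows. The existing guarantee for choosing among $K$ batches accordingly contains a factor $K$ (Haberstich et al., 2022). We show that ALICE can suffer this factor in full.

**Selection without Bias:** Our main result is a rule for which the factor is $1+O(\sqrt{\kappa/n})$, regardless of the number of rejections. The estimator and its weights are unchanged, and only second moments of the target and the noise are needed. The rule also attains the optimal trade-off between labels and draws, including the leading constant.

**Organization:** Section 2 derives the rule and states its guarantees. Section 3 compares it with earlier work. Section 4 gives examples on which selection by $J$ fails, and Section 5 concludes. Proofs are in the appendices.

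## 2. Derivation of New Selection Rule

This section sets up the selection problem and presents its solution.

### 2.1 Problem Formulation

Let $q$ and $p$ be known, strictly positive test and training input densities on $\mathbb R^d$, and put $w=q/p$. Labels are $y_i=f(x_i)+\varepsilon_i$, where $f\in L^2(q)$. The noise is i.i.d. with mean zero and variance $\sigma^2$, and is independent of the inputs.

The model is spanned by $\varphi=(\varphi_1,\dots,\varphi_b)^\top$. A change of basis does not affect the learned function, so we assume $\int\varphi\varphi^\top q\,dx=I$. Write

$$f=g+\delta r,\qquad g=\varphi^\top\alpha^*,\qquad \int r\varphi\,q\,dx=0,\qquad\int r^2q\,dx=1 .$$

A *batch* consists of $n$ independent points from $p$. A *selection rule* draws independent batches one after another, stops, and returns one of them for labeling. It sees no labels, and it may randomize.

We assume that the weighted leverage is bounded:

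$$w(x)\|\varphi(x)\|^2\le\kappa\quad\text{for all }x. \tag{1}$$

Integrating against $p$ gives $\kappa\ge b$. The density $q\|\varphi\|^2/b$ allows $\kappa=b$.

### 2.2 Importance-Weighted Least-Squares Learning

Let $X_{i,j}=\varphi_j(x_i)$ and $D=\mathrm{diag}(w(x_i))$. WLS returns

$$\widehat\alpha_W=L_Wy,\qquad L_W=(X^\top DX)^{-1}X^\top D .$$

Its generalization error, less the constant $\delta^2$, is $G=\|\widehat\alpha_W-\alpha^*\|^2$. The criteria of Sugiyama (2006) and Wiens (2000) are, respectively,

$$J=\mathrm{tr}(L_WL_W^\top),\qquad J_W=\frac1n\int w\|\varphi\|^2q\,dx .$$

We set $J=\infty$ if $X^\top DX$ is singular. The constant in the large-sample formula is

$$\Gamma=\int w\|\varphi\|^2(\sigma^2+\delta^2r^2)\,q\,dx ,$$

written $\mathrm{tr}(U^{-1}H)$ in Sugiyama (2006). The value $\Gamma/n$ is the exact mean squared error of the oracle

$$\widetilde\alpha=\alpha^*+\frac1n\sum_{i=1}^nw(x_i)\varphi(x_i)\bigl(y_i-g(x_i)\bigr) \tag{2}$$

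when it is computed on an independent, unselected sample.

### 2.3 Selection by Randomized Acceptance

Fix $\gamma\in(0,1)$ and put

$$s=-\log(1-\gamma),\qquad \mu=n/\kappa,\qquad u(x)=\sqrt{w(x)/\kappa}\;\varphi(x),\qquad d\nu=np\,dx .$$

Then $\|u\|\le1$ and $\int uu^\top d\nu=\mu I$. For a positive definite matrix $Y$, define

$$\Phi(Y)=\det(I-e^{-Y}),\qquad N(Y)=(e^Y-I)^{-1},\qquad \beta(Y,x)=\gamma\,u(x)^\top N(Y)u(x).$$

We attach artificial arrival times $0=t_0<t_1<t_2<\cdots$ to the points, and compare their Gram matrix with a rising barrier:

$$Y(t)=(\gamma^4-\gamma^2t)\mu I+s\sum_{i\ge1:\,t_i\le t}u(x_i)u(x_i)^\top. \tag{3}$$

If the left limits $Y(t_i-)$ are positive definite for all $i\le n$, let

$$\Lambda=\prod_{i=1}^n\bigl(1+\beta(Y(t_i-),x_i)\bigr)\left(\frac{\Phi(Y(t_i-))}{\Phi(Y(t_{i-1}))}\right)^{1/\gamma}. \tag{4}$$

Otherwise let $\Lambda=0$. Figure 1 gives the rule.

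> **Input:** $p$, $n$, $\kappa$, $\gamma$
>
> 1. Draw a batch $x_1,\dots,x_n$.
> 2. Draw $t_1,\dots,t_n$ with independent exponential gaps of mean $1/n$.
> 3. If $\gamma\le t_n\le2$, accept with probability $\Phi(Y(0))\Lambda$. Otherwise reject.
> 4. After a rejection, return to step 1. After acceptance, observe the labels.
>
> **Output:** $\widehat\alpha_W=L_Wy$

Figure 1: Proposed selection rule.

To describe the accepted batch, we introduce a *repair process*. *Ordinary* points arrive as a Poisson process of intensity $dt\,d\nu$. In addition, *extra* points arrive with conditional intensity $\beta(Y(t-),x)\,dt\,d\nu$. Both kinds enter Eq.(3). Each point carries an independent noise value, and integrals against $\nu$ include averaging over it. Let $\mathcal E=\{\gamma\le t_n\le2\}$.

**Lemma 1** *We have $\Phi(Y(0))\Lambda\le1$. In the repair process, $Y(t)$ stays positive definite. A batch is accepted with probability $\Phi(Y(0))\Pr(\mathcal E)$, where $\Pr$ refers to the repair process. The accepted batch has the law of the first $n$ points of that process given $\mathcal E$.*

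### 2.4 Generalization Error after Selection

Ordinary points are correctly weighted, so any distortion comes from the extra points and the conditioning on $\mathcal E$. The residual may be concentrated anywhere. We therefore need extra points to be rare at every location, and to remain rare when the ordinary points have made a large error.

**Lemma 2** *The repair process has finitely many points in bounded time intervals. There is a constant $C$, depending only on $\gamma$, such that for $\mu\ge C$, $t\le2$, and every $x$,*

$$\mathbb E\,\beta(Y(t),x)\le C\mu^{-2}\|u(x)\|^2. \tag{5}$$

*Moreover, let $\zeta\in L^2(\nu)$ satisfy $\int\zeta\,d\nu=0$, and let $Z_t$ be the sum of $\zeta$ over the ordinary points up to time $t$. Then*

$$\mathbb E\bigl[\beta(Y(t),x)Z_t^2\bigr]\le C\mu^{-1}\int\zeta^2d\nu. \tag{6}$$

These estimates lead to our main result.

**Theorem 1** *There is a constant $C$, depending only on $\gamma$, such that the following hold whenever $n\ge2C\kappa$.*

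*(i) A batch is accepted with probability at least $(1-C\kappa/n)(1-e^{-\gamma^4n/\kappa})^b$.*

*(ii) For every target and noise distribution, WLS on the accepted batch satisfies*

$$\left|\mathbb EG-\frac\Gamma n\right|\le C\sqrt{\frac\kappa n}\cdot\frac\Gamma n .$$

*(iii) The estimator can be coupled with the oracle (2) so that*

$$\mathbb E\|\widehat\alpha_W-\widetilde\alpha\|^2\le C\,\frac\kappa n\cdot\frac\Gamma n .$$

The acceptance probability does not enter (ii) or (iii), although it is exponentially small in $b$ when $n/\kappa$ is fixed. Taking $\delta=0$ and $\sigma=0$ in turn shows that the variance and the squared bias each keep their nominal values. Part (iii) extends the agreement from the mean error to the distribution of the single-trial error.

### 2.5 Trade-off between Labels and Draws

Fix $c>1$. Let $n^*(b,\kappa,K)$ be the least $n$ with the following property. For all $q,p,\varphi$ satisfying (1), some selection rule makes at most $K$ draws in expectation and achieves $\mathbb EG\le c\,\Gamma/n$ for every target and noise distribution.

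**Theorem 2** *As $b/\log K\to\infty$, uniformly over $\kappa\ge b$ and $K\ge3$,*

$$n^*(b,\kappa,K)=(1+o(1))\,\kappa\log\frac b{\log K}.$$

*The lower bound holds even if WLS is replaced by an arbitrary learner.*

Thus polynomially many draws save only a vanishing fraction of the labels in the worst case, while $e^{\sqrt b}$ draws save half of them.

A user who may place points freely can avoid the rejections. By Lemma 1, it suffices to run the repair process until a run satisfies $\mathcal E$, which takes at most two runs on average (Eq.(11)). The density may then be almost arbitrary, and the number of labels linear in $b$.

**Corollary 1** *Let $p_0$ be any strictly positive density, let $\Gamma_0$ be its value of $\Gamma$, and let $0<\eta<1$. Use $p=(1-\eta)p_0+\eta q\|\varphi\|^2/b$ and $\gamma=1/2$. There is an absolute constant $C$ such that, for $n\ge Cb/\eta^3$ and every target and noise distribution,*

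$$\mathbb EG\le\frac{1+\eta}{1-\eta}\cdot\frac{\Gamma_0}n .$$

This follows from Theorem 1 because (1) holds with $\kappa=b/\eta$, and $\Gamma\le\Gamma_0/(1-\eta)$. In particular, $p_0$ may be Wiens's optimal density.

## 3. Relation to Existing Methods

We now compare these guarantees with earlier ones and credit the tools we use.

### 3.1 Selection among Independent Batches

Cohen and Migliorati (2017) analyzed WLS with $\kappa=b$ and order $b\log b$ independent points, using the matrix Chernoff bound. The coupon collector example shows that the logarithm is needed (Tropp, 2012). The same example gives our lower bound in Theorem 2.

The closest work is the boosted least-squares method of Haberstich et al. (2022). It keeps the one of $K$ batches whose Gram matrix is nearest to the identity, and repeats until that matrix is well conditioned. Their Theorem 3.6 requires order $b\log b$ points. For a general noiseless target, it bounds $\mathbb EG$ by a multiple of $K\delta^2$. They reduce the dependence on $K$ for targets bounded in a weighted supremum norm.

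**Comparison with the proposed rule:** Theorem 1 removes the factor $K$ without a boundedness assumption on the target. It gives the exact leading term, which is at most $\delta^2b/n$ in their setting, and it holds down to $n=O(b)$.

### 3.2 Dependent Sampling

Dereziński et al. (2022) obtain an exactly unbiased estimator with relative excess error $\eta$ from $O(b\log b+b/\eta)$ labels by volume sampling. Chen and Price (2019) achieve that error with $O(b/\eta)$ labels. For noiseless targets, Dolbeault and Chkifa (2023, Theorem 1.1) prove

$$\mathbb EG\le\bigl(1+O((b/n)^{1/4})\bigr)\delta^2b/n .$$

The last two methods change both the density and the weights after each point. They build on the barrier method of Batson et al. (2012), as randomized by Lee and Sun (2018).

**Comparison with the proposed rule:** Our moving barrier and resolvent potential come from this line of work. We keep the user's weights $q/p$, and we determine the error from both sides for each individual target. For $\kappa=b$, the relative remainder is $O((b/n)^{1/2})$.

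### 3.3 Probability of Spectral Events

Reis and Rothvoss (2026), Akbas and Sra (2026), and Ercan (2026) prove lower bounds, exponential in the dimension, on the probability of spectral events for random matrix sums. Akbas and Sra use a determinant that vanishes on the boundary of the event, as $\Phi$ does. Our repair process is modeled on the $h$-transform of Doob (1957).

**Comparison with the proposed rule:** A probability estimate says how long one must wait for a well-conditioned batch. It does not control the bias well, because conditioning on an event of probability $1/K$ can multiply an expectation by $K$. Our contribution is the control of the error after selection, in parts (ii) and (iii) of Theorem 1.

## 4. Analytic Examples

The two natural ways of selecting by $J$ both fail to give the guarantee of Theorem 1. In the examples below, $p=q$ and $\sigma=0$, so $G$ is the squared bias.

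### 4.1 Minimizing the Criterion

**Proposition 1** *For every $n$ and $K$, there is a problem with $b=1$, $\kappa=4$, and $\Gamma>0$ on which keeping the one of $K$ batches with the smallest $J$ gives*

$$\mathbb EG\ge K\Bigl(\frac n{n+4}\Bigr)^2\frac\Gamma n .$$

This is essentially the worst possible inflation, since the error of the chosen batch is at most the sum of the errors of all $K$ batches.

### 4.2 Thresholding the Criterion

A more cautious rule takes the first batch with $J\le cJ_W$.

**Proposition 2** *For every $c>1$ there are $C,c'>0$ with the following property. If $Cb\le n\le b^2/C$, there is a problem with $\kappa=b$ and $\Gamma>0$ on which*

$$\mathbb E[G\mid J\le cJ_W]\ge c'\,b^2e^{-n/b}\,\frac\Gamma n .$$

In this range, thresholding needs $(2-o(1))b\log b$ labels to keep the inflation bounded, however many draws are allowed. At $n\approx1.5\,b\log b$, its error exceeds $\Gamma/n$ by a factor of order at least $\sqrt b$. On the same problem, the proposed rule with $\gamma^4>2/3$ accepts the first batch with probability tending to one and has error $(1+o(1))\Gamma/n$.

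## 5. Conclusions

Inspecting the realized inputs can reduce the number of labels from order $\kappa\log b$ to order $\kappa$ without loss of robustness. Selection by the conditional variance can inflate the bias severely. The proposed rule preserves the large-sample error formula for every target and attains the optimal trade-off with the number of draws.

Theorem 2 concerns the worst model, and particular models may need fewer draws. We have not optimized the constants, which deteriorate as $\gamma\to1$, and we have not tested the rule numerically. Finding the best trade-off for a given model remains open.

## Appendix A. Proof of Lemma 1

We use the following extension of the Golden–Thompson inequality (Bhatia, 1997, Section IX.3). For symmetric $P$ and $Q$, the eigenvalues of $e^{P+Q}$ are weakly majorized by those of $e^{P/2}e^Qe^{P/2}$. Consequently,

$$\mathrm{tr}\,e^{k(P+Q)}\le\mathrm{tr}\bigl[(e^{P/2}e^Qe^{P/2})^k\bigr]\qquad(k\ge1).$$

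Let $Y\succ0$, $u=u(x)$, and $B=e^{-Y/2}e^{-suu^\top}e^{-Y/2}$, so that $0\prec B\prec I$. Summing the trace inequalities with weights $1/k$ gives $\Phi(Y+suu^\top)\ge\det(I-B)$. Since $\|u\|\le1$, convexity gives $e^{-suu^\top}\preceq I-\gamma uu^\top$. The rank-one determinant formula now yields

$$\Phi(Y+suu^\top)\ge\Phi(Y)\bigl(1+\beta(Y,x)\bigr). \tag{7}$$

Each ratio in Eq.(4) is at most one, so replacing the exponent $1/\gamma$ by one cannot decrease the product. Applying Eq.(7) and telescoping gives $\Phi(Y(0))\Lambda\le\Phi(Y(t_n))\le1$.

Between arrivals, the total rate of extra points is

$$\int\beta(Y(t),x)\,d\nu=\gamma\mu\,\mathrm{tr}N(Y(t))=-\frac1\gamma\frac d{dt}\log\Phi(Y(t)).$$

Its time integral diverges as $Y(t)$ approaches a singular matrix. Hence the next point almost surely arrives before that happens.

The joint density of the first $n$ arrivals is the product of their intensities, multiplied by the exponential of minus the integrated total rate. By the last display, it equals

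$$\Lambda\, e^{-nt_n}\prod_{i=1}^n np(x_i).$$

Thus $\Lambda$ is the likelihood ratio of the repair process to the proposal in Figure 1. The remaining claims are the usual identities of rejection sampling. ■

## Appendix B. Proof of Lemma 2

In Appendices B and C, $C$ denotes constants depending only on $\gamma$, and $\mu$ exceeds a sufficiently large constant of this kind.

For a function $F\ge0$ of the current state, let $\mathcal LF$ be its derivative between arrivals plus the integral of its jumps against their intensities. The state consists of $Y$ and finitely many sums over points. For every $F$ used below, $F_t-\int_0^t\mathcal LF$ is a local martingale (Davis, 1993). One localizes by stopping after $k$ arrivals, or when $Y^{-1}$ or one of the sums exceeds $k$ in norm.

Suppose $\mathcal LF\le F'-F''$ with $F',F''\ge0$. Fatou's lemma and monotone convergence give, for bounded stopping times $T$,

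$$\mathbb EF_T+\mathbb E\int_0^TF''_t\,dt\le F_0+\mathbb E\int_0^TF'_t\,dt. \tag{8}$$

Until explosion is excluded, we use this only with $T\le t_k$.

**Resolvent bound.** Put $R=Y^{-1}$. The inequalities $\coth(y/2)\ge2/y$ and $e^y-1\ge y+y^2/2$, for $y>0$, give

$$R-\tfrac12I\preceq N(Y)\preceq R-(Y+2I)^{-1}. \tag{9}$$

Fix a unit vector $h$ and let $\rho=h^\top Rh$. Between arrivals,

$$\dot\rho=\gamma^2\mu\, h^\top R^2h=\gamma^2\int(h^\top Ru)^2d\nu .$$

By the Sherman–Morrison formula, an arrival lowers $\rho$ by

$$\Delta=\frac{s(h^\top Ru)^2}{1+su^\top Ru}\in[0,\rho].$$

Therefore

$$\mathcal L\rho=-\int(\psi-\gamma^2)(h^\top Ru)^2d\nu,\qquad \psi=\frac{s(1+\beta)}{1+su^\top Ru}.$$

Eq.(9) gives $\beta\ge\gamma u^\top Ru-\gamma/2$. Comparing power series gives $s\ge\gamma/(1-\gamma/2)$. Together these imply $\psi\ge\gamma$, so $\mathcal L\rho\le0$.

By Eq.(8), $\mathbb ER(t\wedge t_k)\preceq(\gamma^4\mu)^{-1}I$. Since $\beta\le u^\top Ru$, the expected number of arrivals up to $t\wedge t_k$ is at most $nt(1+(\gamma^4\mu)^{-1})$, uniformly in $k$. This excludes explosion, and we obtain

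$$\mathbb ER(t)\preceq(\gamma^4\mu)^{-1}I,\qquad \mathbb E\,\beta(Y(t),x)\le C/\mu. \tag{10}$$

**Proof of Eq.(5).** Let $s_0=s-\gamma^2>0$. We have both $\psi-\gamma^2\ge\gamma(1-\gamma)$ and $\psi-\gamma^2\ge s_0-s^2u^\top Ru$. Hence

$$\frac1{\psi-\gamma^2}\le\frac1{s_0}+C\,u^\top Ru .$$

Let $m(t)=\mathbb E\rho_t$. Since $\mu\rho=\int(h^\top Ru)(u^\top h)\,d\nu$, the Cauchy–Schwarz inequality and Eq.(10) give

$$\mu^2m(t)^2\le\mathbb E[-\mathcal L\rho_t]\int(u^\top h)^2\,\mathbb E\frac1{\psi-\gamma^2}\,d\nu\le\mathbb E[-\mathcal L\rho_t]\;\mu\Bigl(\frac1{s_0}+\frac C\mu\Bigr).$$

Thus $\mathbb E[-\mathcal L\rho_t]\ge(s_0\mu-C)m(t)^2$. Eq.(8) and the Markov property give, for $t<t'$,

$$m(t')+(s_0\mu-C)\int_t^{t'}m^2\le m(t).$$

It follows that $1/m$ is nondecreasing, with derivative at least $s_0\mu-C$ almost everywhere. Writing $\ell=(\gamma^4+s_0t)\mu$, we conclude that $m(t)\le1/(\ell-C)$ for $t\le2$.

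The barrier and the ordinary points contribute $\ell I$ to $\mathbb EY(t)$. By Eq.(10), the extra points contribute at most $CI$. Jensen's inequality therefore gives

$$\mathbb E\,h^\top(Y(t)+2I)^{-1}h\ge\frac1{\ell+C}.$$

By Eq.(9),

$$\mathbb E\,h^\top N(Y(t))h\le\frac1{\ell-C}-\frac1{\ell+C}.$$

Since $\ell\ge\gamma^4\mu$, the right side is $O(\mu^{-2})$. This proves Eq.(5).

**Proof of Eq.(6).** Only ordinary points change $Z$, and $\int\zeta\,d\nu=0$. Hence

$$\mathcal L(\rho Z^2)=\dot\rho Z^2+\rho\int\zeta^2d\nu-\int\Delta\,(Z+\zeta)^2d\nu-Z^2\int\beta\Delta\,d\nu .$$

Using $(Z+\zeta)^2\ge\gamma Z^2-\frac\gamma{1-\gamma}\zeta^2$ and $\Delta\le\rho$, we get

$$\mathcal L(\rho Z^2)\le Z^2\Bigl(\dot\rho-\gamma\int(1+\beta)\Delta\,d\nu\Bigr)+\frac\rho{1-\gamma}\int\zeta^2d\nu .$$

The expression in parentheses equals $\gamma\int(\gamma-\psi)(h^\top Ru)^2d\nu$, which is nonpositive. Eqs.(8) and (10) now give $\mathbb E[\rho_tZ_t^2]\le C\mu^{-1}\int\zeta^2d\nu$ for $t\le2$. Finally, take $h$ parallel to $u(x)$, so that $\beta(Y,x)\le\rho$. ■

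## Appendix C. Proof of Theorem 1

We work in the repair process. For a point $x$ with noise $\varepsilon$, put

$$z=\sqrt{w(x)/\kappa}\,(\delta r(x)+\varepsilon),\qquad \xi=z\,u(x),\qquad v=\int\|\xi\|^2d\nu .$$

Then $\int\xi\,d\nu=0$ and $v/\mu^2=\Gamma/n$. WLS on the first $n$ points satisfies

$$\widehat\alpha_W-\alpha^*=A^{-1}\sum_{i\le n}\xi_i,\qquad A=\sum_{i\le n}u_iu_i^\top .$$

On $\mathcal E$, positivity of $Y(t_n)$ implies $A\succeq\theta\mu I$, where $\theta=\gamma^3(1-\gamma)/s$.

Let $V=uu^\top-I/\kappa$. Then $\|V\|\le1$, $\int V\,d\nu=0$, and $\int V^2d\nu\preceq\mu I$. Define the following sums up to time $t$:

- $S_t$ and $M_t$ are the sums of $\xi$ and $V$ over the ordinary points.
- $P_t$ is the sum of $uu^\top$ over the extra points, and $n'_t$ is their number.

In particular, $\mathbb E\|S_t\|^2=tv$ and $\mathbb EM_t^2\preceq t\mu I$.

**Step 1: Mixed moments.** We claim that for every stopping time $T\le2$,

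$$\mathbb E\,S_T^\top P_TS_T\le Cv,\qquad \mathbb E\,n'_T\|S_T\|^2\le\frac{Cnv}\mu,\qquad \mathbb E\|M_TS_T\|^2\le C\mu v .$$

Let $W(x)\succeq0$ be a bounded matrix function with $\int W\,d\nu=\omega I$, and let $Q_t$ be its sum over the extra points. Then

$$\mathcal L(S^\top QS)=\int\xi^\top Q\xi\,d\nu+\int\beta\;S^\top WS\,d\nu .$$

By Eq.(10), $\mathbb EQ_t\preceq(C\omega/\mu)I$ for $t\le2$. The first term therefore has expectation at most $C\omega v/\mu$.

For fixed $x$, apply Eq.(6) to each coordinate of $W(x)^{1/2}\xi$. This gives

$$\mathbb E\bigl[\beta(Y(t),x)\,S_t^\top W(x)S_t\bigr]\le\frac C\mu\,\mathrm{tr}\Bigl(W(x)\int\xi\xi^\top d\nu\Bigr).$$

Integrating over $x$ bounds the expectation of the second term by $C\omega v/\mu$ as well. Eq.(8), with $W=uu^\top$ and with $W=I$, proves the first two claims.

For the third, let $m_0=\int V\xi\,d\nu$. The Cauchy–Schwarz inequality gives $\|m_0\|^2\le\mu v$. An ordinary arrival changes $MS$ by $VS+M\xi+V\xi$, so

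$$\begin{aligned}\mathcal L\|MS\|^2&=2S^\top Mm_0+\int\|VS+M\xi+V\xi\|^2d\nu\\&\le4\mu\|S\|^2+\mu^{-1}\|Mm_0\|^2+3\int\|M\xi\|^2d\nu+3v .\end{aligned}$$

The right side has expectation at most $C\mu v$ for $t\le2$. Eq.(8) proves the claim.

**Step 2: Linearization.** Let $T=t_n\wedge2$. On $\mathcal E$ we have $A=\mu(1-n'_T/n)I+M_T+P_T$. Therefore

$$\widehat\alpha_W-\alpha^*-\frac{S_T}\mu=-\frac{A^{-1}M_TS_T}\mu-\frac{A^{-1}P_TS_T}\mu+\frac{n'_T}nA^{-1}S_T+A^{-1}\!\!\sum_{\text{extra},\ t_i\le T}\!\!z_iu_i .$$

Since $A\succeq\theta\mu I$, $A\succeq P_T$, and $n'_T\le n$, the squared norms of the four terms are at most

$$\frac{\|M_TS_T\|^2}{\theta^2\mu^4},\qquad\frac{S_T^\top P_TS_T}{\theta\mu^3},\qquad\frac{n'_T\|S_T\|^2}{n\theta^2\mu^2},\qquad\frac1{\theta\mu}\sum_{\text{extra},\ t_i\le2}z_i^2 .$$

By Step 1, the first three have expectation at most $Cv/\mu^3$. The same holds for the fourth, because Eq.(5) gives

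$$\mathbb E\sum_{\text{extra},\ t_i\le2}z_i^2\le\frac C{\mu^2}\int z^2\|u\|^2d\nu=\frac{Cv}{\mu^2}.$$

**Step 3: Comparison with an independent sample.** Let $S^\circ$ be the sum of $\xi$ over the first $n$ ordinary points. These points are i.i.d., so $\alpha^*+S^\circ/\mu$ is the oracle (2), and $\mathbb E\|S^\circ\|^2=v$.

On $\mathcal E$, given the past at time $T$, the difference $S^\circ-S_T$ is a sum of $n'_T$ fresh centered terms. Eq.(10) gives $\mathbb En'_2\le Cn/\mu$. Hence

$$\mathbb E\bigl[\|S^\circ-S_T\|^2\mathbf 1_{\mathcal E}\bigr]\le\frac vn\,\mathbb En'_2\le\frac{Cv}\mu .$$

Let $\mathcal B$ be the event that more than $(1+\gamma)n/2$ ordinary points arrive by time $\gamma$, or fewer than $n$ arrive by time 2. It depends only on the ordinary arrival times, so it is independent of $S^\circ$. Chebyshev's inequality gives $\Pr(\mathcal B)\le C/n\le C/\mu$.

Let $T^\circ$ be the minimum of 2 and the time of the $n$-th ordinary point. Outside $\mathcal B$ we have $T^\circ\ge\gamma$ and $S^\circ=S_{T^\circ}$, and $\mathcal E$ can fail only if $n'_\gamma\ge(1-\gamma)n/2$. Thus

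$$\mathbf 1_{\mathcal E^c}\le\mathbf 1_{\mathcal B}+\mathbf 1_{\mathcal B^c}\frac{2n'_{T^\circ}}{(1-\gamma)n}.$$

Take expectations, first directly and then after multiplying by $\|S^\circ\|^2$. With Step 1 applied at $T^\circ$, this gives

$$\Pr(\mathcal E^c)\le C/\mu,\qquad\mathbb E\bigl[\|S^\circ\|^2\mathbf 1_{\mathcal E^c}\bigr]\le Cv/\mu. \tag{11}$$

**Step 4: Conclusion.** Part (i) follows from Lemma 1 and Eq.(11). Steps 2 and 3 give

$$\mathbb E\bigl\|(\widehat\alpha_W-\alpha^*)\mathbf 1_{\mathcal E}-S^\circ/\mu\bigr\|^2\le\frac{Cv}{\mu^3}=\frac C\mu\cdot\frac\Gamma n. \tag{12}$$

By the triangle inequality in $L^2$, $\mathbb E[G\mathbf 1_{\mathcal E}]$ differs from $\Gamma/n$ by at most $C\mu^{-1/2}\Gamma/n$. Dividing by $\Pr(\mathcal E)$ proves (ii).

For (iii), use the first $n$ points of the process on $\mathcal E$, and an independent accepted batch on $\mathcal E^c$. By Lemma 1, the resulting batch has the accepted law. Its estimation error on $\mathcal E^c$ contributes a second moment of at most $C\mu^{-1}\Gamma/n$, by (ii) and Eq.(11). Combining this with Eq.(12) proves (iii). ■

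## Appendix D. Proof of Theorem 2

**Upper bound.** Fix $\gamma$ and take $n=\lceil\gamma^{-4}\kappa\log(6b/\log K)\rceil$. Then $\mu\to\infty$, so Theorem 1(ii) eventually gives $\mathbb EG\le c\,\Gamma/n$. We have $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. By part (i), the expected number of draws is therefore at most

$$2\exp(2be^{-\gamma^4\mu})\le2K^{1/3}\le K .$$

Since $\gamma$ can be arbitrarily close to one, the upper bound follows.

**Lower bound.** Let $p=q$. Choose disjoint sets $\Omega_1,\dots,\Omega_b$, each of probability $1/\kappa$, and put $\varphi_j=\sqrt\kappa\,\mathbf 1_{\Omega_j}$.

For $\sigma=0$, the targets $0$ and $\varphi_j$ both have $\Gamma=0$, so both must be recovered exactly. They produce identical labels on a batch that misses $\Omega_j$. Hence the returned batch must almost surely meet every $\Omega_j$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). A batch therefore meets all the sets with probability at most $(1-(1-1/\kappa)^n)^b$. The rule cannot stop before the first such batch, so

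$$\log K\ge b(1-1/\kappa)^n\ge b\,e^{-n/(\kappa-1)}.$$

This gives $n\ge(\kappa-1)\log(b/\log K)$, and $\kappa\ge b\to\infty$. ■

## Appendix E. Proof of Proposition 1

Take a set $\Omega$ of probability $a$, and put $\varphi=(1+\mathbf 1_\Omega)/\sqrt{1+3a}$. Let $\delta=1$. Let $r$ equal $r_1$ on $\Omega$ and $r_0$ elsewhere, where

$$2ar_1+(1-a)r_0=0,\qquad ar_1^2+(1-a)r_0^2=1 .$$

As $a\to0$, we have $ar_1^2\to1$, $r_0\to0$, and $\Gamma\to4$.

Since $J=1/\sum_i\varphi(x_i)^2$, the chosen batch has the most points in $\Omega$. With probability $Kna(1-a)^{Kn-1}$, exactly one of the $Kn$ points lies in $\Omega$. In that case

$$G=(1+3a)\left(\frac{2r_1+(n-1)r_0}{n+3}\right)^2 .$$

Hence $\liminf_{a\to0}n\,\mathbb EG/\Gamma\ge Kn^2/(n+3)^2$. A sufficiently small $a$ proves the claim. ■

## Appendix F. Proof of Proposition 2

Let $\mu=n/b$ and $m=\lfloor(c-1)b/(4\mu)\rfloor$. For large $C$, we have $1\le m\le b$ and $\mu m\ge(c-1)b/8$.

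Take a set $\Omega$ of probability $a$, and define $\varphi=\sqrt b\,u$ as follows. Outside $\Omega$, $u(x)$ is a uniformly distributed coordinate vector. On $\Omega$, it is uniform over the vectors with $m$ entries equal to $\pm m^{-1/2}$ and all other entries zero. The basis is orthonormal and $\kappa=b$.

Put $\delta=1$ and $r=a^{-1/2}\mathbf 1_\Omega$, which is orthogonal to the basis by sign symmetry. Then $\Gamma=b$. With $A=\sum_iu(x_i)u(x_i)^\top$, the condition $J\le cJ_W$ becomes $\mathrm{tr}A^{-1}\le cb/\mu$.

Let $\pi(l,k)$ be the probability that $l$ uniform draws cover $k$ cells. The acceptance probability is at most $\pi(n,b)+na$. Conditioning on the count in one cell shows that $\pi(n,b)\le\pi(n-1,b-1)$.

Let $\mathcal D$ be the event that exactly one point lies in $\Omega$, with vector $u$, and that the other points miss exactly one coordinate $j$, for which $u_j\neq0$. Then

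$$\Pr(\mathcal D)=na(1-a)^{n-1}\,m\,(1-1/b)^{n-1}\,\pi(n-1,b-1).$$

On $\mathcal D$, let $n_i\ge1$ be the count of coordinate $i\ne j$. The basis dual to $\{u\}\cup\{e_i\}_{i\ne j}$ consists of $e_j/u_j$ and the vectors $e_i-(u_i/u_j)e_j$. Consequently,

$$G=\frac{\|A^{-1}u\|^2}{ab}=\frac m{ab},\qquad\mathrm{tr}A^{-1}=m+\sum_{i\ne j}\frac{1+u_i^2/u_j^2}{n_i}.$$

We next show that such a batch is accepted with probability bounded away from zero. Deleting a random draw from a covering sample gives $\pi(l-1,k)\ge(1-k/l)\pi(l,k)$. Shifting the count $n_i$ in the multinomial formula therefore yields, for $h=1,2$,

$$\mathbb E\Bigl[\frac1{(n_i+1)\cdots(n_i+h)}\Bigm|\mathcal D,u,j\Bigr]\le\frac{(b-1)^h\,\pi(n-1+h,b-1)}{n\cdots(n+h-1)\,\pi(n-1,b-1)}\le\frac1{(\mu-1)^h}.$$

For $k\ge1$ we have $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$. Hence, for large $C$,

$$\mathbb E[\mathrm{tr}A^{-1}\mid\mathcal D]\le m+(b+m)\Bigl(\frac1{\mu-1}+\frac3{(\mu-1)^2}\Bigr)\le\frac{c+1}2\cdot\frac b\mu .$$

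By Markov's inequality, the probability of acceptance given $\mathcal D$ is at least $(c-1)/(2c)$. Combining these estimates gives

$$\liminf_{a\to0}\frac{\mathbb E[G\mid J\le cJ_W]}{\Gamma/n}\ge\frac{c-1}{2c}\,(\mu m)^2(1-1/b)^{n-1}.$$

Finally, $(1-1/b)^{n-1}\ge e^{-2}e^{-n/b}$ for $b\ge2$ and $n\le b^2$. A sufficiently small $a$ proves the claim. ■
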